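# A Short Convergence Analysis of Label-Augmented Conditional Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Gao, Zhou and Huang (2026) state that a conditional diffusion model trained with labeled and unlabeled data attains nonparametric rates in the unlabeled sample size, plus a parametric term in the labeled sample size. We give a short proof of their Wasserstein-1 and total variation bounds, with the same network configuration and stopping time, in every dimension and for every smoothness order. The only imported result on neural networks is approximate multiplication. The statement needs some care. It is false for an arbitrary compact support, and it can fail when all parameters are fitted jointly. We therefore assume a piecewise smooth support and fit the score in two stages. For non-analytic noise schedules, the network must receive time through the integrated schedule. The proof also shows that the structural consistency assumption forces the label to be independent of the data.

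*Keywords:* Semi-supervised learning, diffusion models, denoising score matching, ReLU approximation, convergence rates

## 1 Introduction

Diffusion models estimate a distribution by learning the scores of its Gaussian smoothings. With ReLU score networks, they are nearly minimax optimal for smooth densities on a cube, both unconditionally (Oko et al., 2023; Fan et al., 2025) and conditionally (Tang et al., 2024). The proofs are long, mainly because the score must be approximated at every noise level and up to the boundary of the support.

Su et al. (2026) carry this theory to semi-supervised learning. Their label-augmented conditional diffusion (LACD) model gives unlabeled observations a null label and shares one score network among all labels. Their Theorem 3.1 asserts that some score in a prescribed network class attains the nonparametric rates of the unlabeled sample. The argument splits the conditional score error into three terms around a population minimizer. It rests on three lemmas and an error propagation inequality, whose proofs are not in the posted version.

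Two recent works shorten parts of the unconditional theory. Stéphanovitch et al. (2025) give a concise Wasserstein analysis for tanh networks, under a shape constraint on the density. Gao and Jiao (2026) is closest to our approximation step. They obtain total variation rates on the cube from analyticity of the score at large noise and truncated Gaussian moments at small noise. We use the same two regimes. As in Oko et al. (2023) and Fu et al. (2024), we approximate the smoothed density and its gradient separately.

In this work, we prove the LACD rates from first principles. Three observations keep the proof short.

1. It suffices to approximate the smoothed density and its gradient in *relative* error where the density is not tiny. Taylor polynomials do this in both regimes. No spline basis, special-function network or complex lower bound on a denominator is needed.
2. Testing the structural consistency assumption on three explicit networks gives an exact comparison of conditional and marginal errors. This replaces the three-term decomposition.
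3. One Cauchy–Schwarz inequality on path space gives both distances.

Our theorem has the rates, network sizes, time parameters and untruncated sampler of the original. It differs from the printed setting in three respects.

- **Support.** We require the support to be a finite union of smoothly deformed cubes. Under compactness alone the theorem is false (Proposition 4.1).
- **Estimator.** The score whose existence is asserted is obtained by score matching in two stages. The joint minimizer used by Su et al. can be inconsistent (Proposition 4.2).
- **Time input.** All their schedules are covered if the network reads the integrated schedule. Analytic schedules are also covered if it reads raw time. We do not settle the case of a non-analytic schedule with raw time, where a polynomially small score error can be unattainable (Proposition 4.3).

Section 2 describes the model, Section 3 derives the rates, Section 4 gives the counterexamples, and Section 5 concludes. The four lemmas are proved in the Appendix.

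## 2 Methodology

### 2.1 Problem Setup and Model Specification

Let $X\in\mathcal X\subset\mathbb R^d$ and $Y\in\{0,\dots,K-1\}$ have a fixed joint law, with every label of positive probability. In an i.i.d. sample of size $N$, each label is observed with probability $\pi_N$, independently of the data. A missing label is written $\varnothing$.

We condition on which labels are observed. This gives independent labeled and unlabeled samples $\mathcal D_\ell$ and $\mathcal D_u$, of sizes $N_\ell$ and $N_u$. As in the semi-supervised regime of Su et al., $\pi_N$ is bounded away from one and $1\le N_\ell\lesssim N_u$.

Labels are embedded by $h_{b,\Phi}(\varnothing)=b$ and $h_{b,\Phi}(y)=b+\Phi e_y$, where $b\in\mathcal K\subset\mathbb R^{d_h}$ and $\Phi\in\mathcal W\subset\mathbb R^{d_h\times K}$. The model states that the density of $X$ given the augmented label $\tilde y$ is $p(\cdot\,;h_{b_0,\Phi_0}(\tilde y))$, for some $b_0\in\mathcal K$ and some $\Phi_0\in\mathcal W$ with nonzero columns.

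### 2.2 Diffusion and Score Matching

For a schedule $\beta_t$, put
$$u(t)=\int_0^t\beta_s\,ds,\qquad \alpha_t=e^{-u(t)/2},\qquad \sigma_t^2=1-\alpha_t^2 .$$
If $X_0\sim P$ and $Z\sim\mathcal N(0,I_d)$ are independent, then $X_t=\alpha_tX_0+\sigma_tZ$ has law $P_t$ and density $p_t(x)=\int\phi_t(x|v)\,P(dv)$, where $\phi_t$ is the Gaussian transition kernel.

Given a candidate score $g$, the backward process $U_t$ runs from $t=T$ down to $t=\tau$. In reversed time it has drift $\beta_t\{U_t/2+g(U_t,t)\}$ and diffusion coefficient $\sqrt{\beta_t}$. The sampler starts from $U_T\sim\mathcal N(0,I_d)$ and returns $U_\tau$.

Let $t_i=2^i\tau$, $T=t_J$ and $I_i=[t_{i-1},t_i)$. The denoising loss and the score error on block $i$ are
$$\ell_i(x;g)=\int_{I_i}\mathbb E_Z\|g(\alpha_tx+\sigma_tZ,t)+Z/\sigma_t\|^2dt,$$
$$\mathcal E_i(g;P)=\int_{I_i}\mathbb E\|g(X_t,t)-\nabla\log p_t(X_t)\|^2dt .$$
For a network $s_\theta(x,h,t)$, write $s_\theta^h=s_\theta(\cdot,h,\cdot)$ and
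$$\mathcal L_{\mathrm m,i}(\theta,b)=\mathcal E_i(s_\theta^b;P_X),\qquad 
\mathcal L_{\mathrm c,i}(\theta,b,\Phi)=\mathbb E_Y\,\mathcal E_i(s_\theta^{b+\Phi e_Y};P_{X|Y}).$$
Their sums over $i$ are $\mathcal L_{\mathrm m}$ and $\mathcal L_{\mathrm c}$.

## 3 Convergence Analysis

**Notations and Metrics.** We write $\mathsf W_1$ and $\mathrm{TV}$ for the Wasserstein-1 and total variation distances. Throughout, $N$ is large, constants do not depend on the sample sizes or on $i$, and $\widetilde O$ hides powers of $\lambda=\log N$. With $\beta_x$ the smoothness order of the densities, set
$$\rho=N_u^{-1/(2\beta_x+d)},\qquad \tau=\rho^{2\beta_x+2},\qquad r_i=\sqrt{t_i\wedge1},\qquad m_i=(r_i\vee\rho)^{-d}.$$
Take any $T=t_J$ with $\lambda/\underline\beta\le T\lesssim\lambda$, where $\underline\beta$ is the lower bound on the schedule. Then $J\lesssim\lambda$, $r_i\ge 1/N$, $t_i\lesssim\lambda r_i^2$, and $\sigma_t\asymp r_i$ on $I_i$.

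**Neural Network Classes.** A member of $\Gamma$ consists of $b\in\mathcal K$, $\Phi\in\mathcal W$ and one ReLU network for each block. The $i$th network has depth $L_i$, width at most $W_i$, and at most $R_i$ nonzero weights, each bounded by $D_i$. Its output coordinates are bounded by $S_i$. We use the configuration of Su et al.:
$$L_i\asymp\log D_i\asymp\lambda^4,\qquad S_i=S/r_i,\qquad W_i=R_i=\big\lceil\lambda^{k_0}(t_i^{-d/2}\wedge\rho^{-d})\big\rceil. \tag{1}$$
Here $S=C_0\sqrt\lambda$, and $C_0,k_0$ are sufficiently large constants.

Call $g$ *confining* if $\operatorname{sign}(x_j)\,g_j\le-S$ whenever $|x_j|\ge S/2$, for each coordinate $j$. This property counteracts the outward drift $U_t/2$, so the output of the sampler need not be truncated.

### 3.1 Assumptions and Estimator

Let $(\bar\theta,\bar b,\bar\Phi)$ minimize $\pi_N\mathcal L_{\mathrm c}+(1-\pi_N)\mathcal L_{\mathrm m}$ over $\Gamma$. Put $\Delta_{\mathrm m}=\mathcal L_{\mathrm m}$ and $\Delta_{\mathrm c}(\theta,b)=\min_{\Phi\in\mathcal W}\mathcal L_{\mathrm c}(\theta,b,\Phi)$. The following four assumptions are those of Su et al.

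**Assumption 1.** Each of $\mathcal X$, $\mathcal K$ and $\mathcal W$ is compact.

**Assumption 2.** On $\mathcal X$, the marginal and conditional densities are $\beta_x$-Hölder, with $\beta_x>0$, and lie between two positive constants.

**Assumption 3 (structural consistency).** For a constant $c_1$ and all $(\theta,b)$ in the class,
$$|\Delta_{\mathrm c}(\theta,b)-\Delta_{\mathrm c}(\bar\theta,\bar b)|\le c_1|\Delta_{\mathrm m}(\theta,b)-\Delta_{\mathrm m}(\bar\theta,\bar b)|.$$

**Assumption 4.** The schedule is continuous and non-decreasing, with $0<\underline\beta\le\beta_t\le\bar\beta$.

We use Hölder smoothness in its Taylor form. For each $a\in\mathcal X$ there is a polynomial $q_a$ of degree at most $\beta_x$, with uniformly bounded coefficients, such that
$$|p(v)-q_a(v)|\lesssim\|v-a\|^{\beta_x},\qquad v\in\mathcal X. \tag{2}$$

The two further conditions announced in the introduction are in force throughout this section and the Appendix.

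**(R1)** $\mathcal X$ is a finite union of sets $\Psi([0,1]^d)$ overlapping in null sets, where each $\Psi$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$.

**(R2)** The time input of the network is $u(t)$. Alternatively, it is $t$, and $\beta_t$ has a uniformly bounded holomorphic extension to a complex neighborhood of $[0,T]$ of fixed width.

Condition (R1) includes the cube used by Oko et al. and Tang et al. The first option in (R2) is the usual time change (Stéphanovitch et al., 2025, Remark 2). The second covers constant and linear schedules, and cosine schedules stopped short of their pole.

We fit the two parts of the label-augmented objective in turn, as is common in transfer learning (Tripuraneni et al., 2020):
$$(\hat\theta,\hat b)\in\arg\min_{\theta\text{ confining},\ b}\ \sum_{X\in\mathcal D_u}\sum_i\ell_i(X;s_\theta^b),$$
$$\hat\Phi\in\arg\min_{\Phi}\sum_{(X,Y)\in\mathcal D_\ell}\sum_iw_i\,\ell_i(X;s_{\hat\theta}^{\hat b+\Phi e_Y}),\qquad w_i=\Big(1+\frac{N_\ell m_i}{N_u}\Big)^{-1}.$$
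Both minimizations take place within $\Gamma$. The parameter sets are compact and the losses are continuous, so measurable minimizers exist. Let $\hat s\in\Gamma$ be the resulting score and $\widehat P_{X|Y}$ the law of its sampler.

### 3.2 Error Bounds

The first lemma controls the approximation error.

**Lemma 3.1.** *Under Assumptions 1, 2 and 4, let $P$ be $P_X$ or some $P_{X|Y=y}$. For each $i$ there is a confining network $f_i$, not depending on $h$ and bounded by $S_i$, with*
$$\mathcal E_i(f_i;P)=\widetilde O(m_i/N_u).$$
*It has depth $O(\lambda^3)$, and $\widetilde O(m_i)$ units and nonzero weights, the weights being at most $N^C$. If $r_i>\rho$, the error is $\widetilde O(1/N)$, and this holds uniformly over all probability measures $P$ on $\mathcal X$.*

These networks fit within (1) after padding with identity layers. The second lemma controls the two fitting stages.

**Lemma 3.2.** *Under Assumptions 1, 2 and 4, $\mathbb E\,\mathcal L_{\mathrm m,i}(\hat\theta,\hat b)=\widetilde O(m_i/N_u)$ for each $i$, and*
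$$\mathbb E\Big[\sum_iw_i\mathcal L_{\mathrm c,i}(\hat\theta,\hat b,\hat\Phi)\,\Big|\,\mathcal D_u\Big]\le3\min_{\Phi\in\mathcal W}\sum_iw_i\mathcal L_{\mathrm c,i}(\hat\theta,\hat b,\Phi)+\widetilde O(1/N_\ell).$$

The third lemma is the only place where structural consistency is used.

**Lemma 3.3.** *Under Assumptions 1–4, $X$ and $Y$ are independent and $0\in\mathcal W$. In particular, for all $(\theta,b)$,*
$$\min_{\Phi\in\mathcal W}\sum_iw_i\mathcal L_{\mathrm c,i}(\theta,b,\Phi)\le\sum_iw_i\mathcal L_{\mathrm m,i}(\theta,b). \tag{3}$$

The last lemma passes from scores to distributions.

**Lemma 3.4.** *Under Assumptions 1, 2 and 4, let $P=P_{X|Y=y}$. Let $g$ be confining and bounded by $S_i$ on each $I_i$, and let $\widehat P$ be the law of its sampler. Then*
$$\mathrm{TV}(P,\widehat P)=\widetilde O\Big(\rho^{\beta_x}+\sum_i\sqrt{\mathcal E_i(g;P)}\Big),$$
$$\mathsf W_1(P,\widehat P)=\widetilde O\Big(N^{-1/2}+\rho^{\beta_x+1}+\sum_ir_i\sqrt{\mathcal E_i(g;P)}\Big).$$

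Together the lemmas give the rates in Theorem 3.1 of Su et al.

**Theorem 3.1.** *Under Assumptions 1–4, (R1) and (R2), the estimator $\hat s\in\Gamma$ with configuration (1) satisfies*
$$\mathbb E_{\mathcal D}\mathbb E_Y\,\mathsf W_1(P_{X|Y},\widehat P_{X|Y})=\widetilde O\Big(N_\ell^{-1/2}+N_u^{-1/2}+N_u^{-\frac{1+\beta_x}{2\beta_x+d}}\Big),$$
$$\mathbb E_{\mathcal D}\mathbb E_Y\,\mathrm{TV}(P_{X|Y},\widehat P_{X|Y})=\widetilde O\Big(N_\ell^{-1/2}+N_u^{-\frac{\beta_x}{2\beta_x+d}}\Big).$$

*Proof.* Since $w_im_i/N_u\le1/N_\ell$, Lemmas 3.2 and 3.3 give $\mathbb E\sum_iw_i\mathcal L_{\mathrm c,i}(\hat\theta,\hat b,\hat\Phi)=\widetilde O(1/N_\ell)$. Keeping one term and dividing by $w_i$ yields
$$\mathbb E\,\mathcal L_{\mathrm c,i}(\hat\theta,\hat b,\hat\Phi)=\widetilde O(1/N_\ell+m_i/N_u).$$
Apply Lemma 3.4 to each label and average by Jensen's inequality. There are $O(\lambda)$ blocks, and
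$$\sqrt{m_i/N_u}\le\rho^{\beta_x},\qquad r_i\sqrt{m_i/N_u}\le N_u^{-1/2}(r_i\vee\rho)^{1-d/2}\le N_u^{-1/2}+\rho^{\beta_x+1}.\qquad\square$$

**Remark 1.** Independence is a consequence of imposing Assumption 3 on so rich a class. Xu and Tewari (2021) found related obstacles to task diversity in nonlinear classes. The rest of our proof does not use independence. The rates hold without Assumption 3 whenever the left side of (3), evaluated at $(\hat\theta,\hat b)$, has expectation $\widetilde O(1/N_\ell)$.

## 4 Counterexamples

In this section $d=d_h=1$, and $X$ is uniform on $\mathcal X$ and independent of $Y$. Take $\mathcal K=\{1\}$, $\mathcal W=\{-a\mathbf 1^\top:0\le a\le1\}$ and $\Phi_0=-\mathbf 1^\top$. Unless stated otherwise, $\beta_t\equiv1$.

Assumptions 1, 2 and 4 are clear. For Assumption 3, a network evaluated at $h\in[0,1]$ can be reproduced at $h=1$ by shrinking the weights on that input. Hence
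$$\min\mathcal L_{\mathrm m}\le\Delta_{\mathrm c}(\theta,1)\le\Delta_{\mathrm m}(\theta,1),$$
with equality throughout at $\bar\theta$. So Assumption 3 holds with $c_1=1$.

### 4.1 Irregular Support

**Proposition 4.1.** *There is a compact $\mathcal X$ for which the sampler of every member of $\Gamma$ has total variation error $\gtrsim1/\log N$.*

*Proof.* For $k\ge1$, cut $[2^{-k},2^{1-k}]$ into closed cells of length $\varepsilon_k=2^{-2^k}$ and keep the first, third, fifth, and so on. Let $\mathcal X$ be their union over $k$, together with $0$. A shift by $\varepsilon_k$ moves mass $2^{-k}$ of $P_X$ off $\mathcal X$. Choose the least $k$ with $\varepsilon_k\le N^{-3}$, so that $2^{-k}\gtrsim1/\lambda$.

Delete the score from the drift during the last $N^{-4}$ units of time. By Girsanov's theorem, this changes the output law by $O(S_1N^{-2})=\widetilde O(1/N)$ in total variation. The new law is a convolution with a Gaussian of variance $\asymp N^{-4}$, so the shift changes it by $O(1/N)$. The triangle inequality gives $2\,\mathrm{TV}(P_X,\widehat P)\ge2^{-k}-\widetilde O(1/N)$. $\square$

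### 4.2 Joint Minimization

The next example uses the familiar memorization by empirical scores (Li et al., 2024).

**Proposition 4.2.** *Let $\mathcal X=[0,1]$, $N_\ell\asymp\rho^{-1/2}$ and $D_i=e^{\lambda^4}$. Let $L_i=\lceil\lambda^4\rceil$ if $r_i\le\rho$, and $L_i=3\lceil\lambda^4\rceil$ otherwise. For every minimizer over $\Gamma$ of the pooled denoising loss, the total variation error tends to one.*

*Proof.* Let $P^\ell$ and $P^u$ be the empirical laws of $X$ in the two samples. Up to a constant, the pooled loss is
$$\sum_i\big\{N_\ell\,\mathcal E_i(s_\theta^{1-a};P^\ell)+N_u\,\mathcal E_i(s_\theta^1;P^u)\big\}.$$
Given a minimizer, we build a competitor. First replace $a$ by $a\vee e^{-2\lambda^8}$. The networks with $r_i\le\rho$ are $e^{(1+o(1))\lambda^8}$-Lipschitz, so their contribution changes by $o(1)$.

On the other blocks, use the gate (7) of the Appendix to switch between the networks of Lemma 3.1 for $P^\ell$ and $P^u$. The extra depth supplies the required slope $2S_ie^{2\lambda^8}$. These blocks then contribute $\widetilde O(1)$. The minimizer therefore satisfies
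$$\sum_{r_i>\rho}\mathcal E_i(s_\theta^{1-a};P^\ell)=\widetilde O(1/N_\ell).$$

Let $t_*$ be the largest grid time not exceeding $\rho^2$. By Girsanov's theorem, the law of $U_{t_*}$ is within $o(1)$ of $P^\ell_{t_*}$ in total variation. With probability $1-o(1)$, the remaining displacement is $\widetilde O(\rho)$, by the bounds $S_i$. The output thus concentrates within $\widetilde O(\rho)$ of the labeled points, on a set of length $\widetilde O(N_\ell\rho)\to0$. $\square$

### 4.3 Rough Schedules

**Proposition 4.3.** *Let $\mathcal X=[-1,1]$, and let the networks read raw time. For each large $N$ there is a continuous non-decreasing schedule with values in $[1,2]$ for which $\min_\Gamma\mathcal L_{\mathrm m}\ge\lambda^{-C}$.*

*Proof.* We have $\int_0^1\partial_x\log p_t\,dx=\Lambda(u(t))$ for a smooth function $\Lambda$ with $\Lambda(0+)=-\log2$ and $\Lambda(\infty)=-1/2$. Start from $\beta_t=2-e^{-t}$, and fix a compact interval $I\subset(0,\infty)$ on which $\Lambda'(u(t))\ne0$.

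Cut $I$ into $M$ equal parts. On any subset of the parts, add to $u$ a rescaled smooth bump of height $cM^{-2}$. For small $c$ the schedule remains admissible. The Varshamov–Gilbert bound gives $e^{c'M}$ subsets that differ pairwise in at least $M/8$ parts. The corresponding functions $\Lambda\circ u$ are $\gtrsim M^{-2}$ apart in $L^2(I)$.

On $I$, the functions $t\mapsto\int_0^1s_\theta(x,1,t)\,dx$ have a $1/N$-net of log-cardinality $\widetilde O(1)$, by the count in Section A.2. Take $M$ to be a large power of $\lambda$. Then some $\Lambda\circ u$ is at distance $\gtrsim M^{-2}$ from all these functions. Since $p_t\gtrsim1$ on $[0,1]$ for $t\in I$, this gives $\mathcal L_{\mathrm m}\gtrsim M^{-4}$. $\square$

Thus a polynomially small approximation error, as in Lemma 3.3 of Su et al., cannot follow from Assumption 4 alone.

## 5 Conclusion

The LACD rates follow from Taylor approximation, one exponential moment inequality and a change of measure. On the full network class, structural consistency leaves no dependence between data and label. A natural next step is to find smaller architectures for which an inequality like (3) holds with informative labels. It also remains open whether the distributional rates survive for rough schedules with raw time input.

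## Appendix: Proofs of the Lemmas

Besides elementary probability and analysis, we use the following facts.

- **Multiplication** (Yarotsky, 2017, Proposition 3 and its construction). For $\varepsilon<1/2$, a ReLU network with $O(\log(1/\varepsilon))$ layers, units and bounded weights approximates $xy$ on $[-1,1]^2$ within $\varepsilon$.
- **Denoising identity** (Vincent, 2011). We have $\nabla\log p_t(x)=-\mathbb E[Z\mid X_t=x]/\sigma_t$. Hence $\mathbb E\,\ell_i(X_0;g)-\mathcal E_i(g;P)$ does not depend on $g$.
- **Time reversal and Girsanov's theorem** (Haussmann and Pardoux, 1986; Karatzas and Shreve, 1991, Section 3.5). Started from $P_{t_i}$ and run with the true score, the backward process has marginals $P_t$. On $I_i$, the Kullback–Leibler divergence of its path law from that of the process run with a bounded $g$ is at most $\bar\beta\,\mathcal E_i(g;P)/2$. Girsanov's theorem applies because both drifts grow at most linearly.

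### A.1 Proof of Lemma 3.1

**Step 0: exact arithmetic suffices.** A *circuit of size $m\le N$* is a layered computation built from affine maps, ReLUs and products of two numbers. It has $O(\lambda)$ layers and $\widetilde O(m)$ units and nonzero weights. Its weights, and its intermediate values at the inputs of interest, are at most $N^C$.

Each layer amplifies small errors by at most $N^{C'}$. Replace each product by a rescaled multiplication network of accuracy $e^{-C''\lambda^2}$. This gives a ReLU network of depth $O(\lambda^3)$ and size $\widetilde O(m)$, within $e^{-\lambda^2}$ of the circuit at those inputs.

On a rectangular grid, the tensor-product hat functions $H_j$ form a partition of unity. Multiply each $H_j$ by a Taylor polynomial at node $j$ and sum, clipping the local coordinates to one mesh width. The result is a circuit whose size is the number of nodes. For any fixed $A$ and a fixed number of variables, it has error at most $N^{-A}$ in either of two cases.

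- **(a)** The function is holomorphic and bounded by $N^C$ on the polydisc of twice the mesh widths around each node. By Cauchy's estimates, degree $O(\lambda)$ suffices.
- **(b)** The domain is a box with sides $\widetilde O(1)$, and the derivatives of each fixed order are $\widetilde O(1)$. Mesh $N^{-\varepsilon}$ and a large constant degree suffice. For small $\varepsilon$ there are at most $\rho^{-d}$ nodes.

This gluing is standard; see Yarotsky (2017), and Opschoor et al. (2022) for holomorphic functions.

**Step 1: reduction to relative error.** Fix $i$, write $r=r_i$, and let $t\in I_i$. Put $\Omega_t=\{p_t\ge N^{-2}\}$. Let $Q$ be the centered cube of half-side $C(1+r\sqrt\lambda)$. For large $C$, Gaussian tails give $\Omega_t\subset Q$ and $\mathbb P(X_t\notin Q)\le N^{-2}$. Hence $\mathbb P(X_t\notin\Omega_t)=\widetilde O(N^{-2})$.

As in Jiang and Zhang (2009), Bayes' formula gives
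$$\mathbb E\big[e^{\|Z\|^2/2}\mid X_t=x\big]=\frac{(2\pi\sigma_t^2)^{-d/2}}{p_t(x)}\le N^C,\qquad x\in\Omega_t. \tag{4}$$
So $\mathbb E[\|Z\|^k\mid X_t=x]\lesssim\lambda^{k/2}$ on $\Omega_t$ for each fixed $k$. In particular, $\|\nabla\log p_t\|\le S_i$ there if $C_0$ is large.

Steps 2 and 3 construct circuits $F,G$ of size $m_i$ such that
$$|F-p_t|+r\|G-\nabla p_t\|\le\eta\,p_t\ \text{ on }\Omega_t,\qquad 
\eta=\begin{cases}1/N,&r>\rho,\\ \widetilde O(\rho^{\beta_x}),&r\le\rho.\end{cases} \tag{5}$$
Given these, $\|G/F-\nabla\log p_t\|=\widetilde O(\eta/r)$ on $\Omega_t$. The division is also a circuit, up to error $N^{-A}$. To see this, scale $F$ to $z\in[N^{-C},1]$ and use
$$\prod_{j=0}^{k-1}\big(1+(1-z)^{2^j}\big)=\frac{1-(1-z)^{2^k}}{z},\qquad k=O(\lambda).$$

Convert the quotient to a ReLU network and clip its coordinates to $[-S_i,S_i]$. Add
$$2S_i\{(-x_j-S/2+1)_+-(x_j-S/2+1)_+\}$$
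to coordinate $j$ and clip again. The resulting $f_i$ is confining, and the added term vanishes on $Q$ if $C_0$ is large.

Jensen's inequality gives $\mathbb E\|\nabla\log p_t(X_t)\|^4\lesssim r^{-4}$. By Cauchy–Schwarz, the complement of $\Omega_t$ therefore contributes $\widetilde O(N^{-1}r^{-2})$ to the mean squared error. Integrating over $I_i$ gives $\mathcal E_i(f_i;P)=\widetilde O(\eta^2+1/N)$. This is the claim, because $\rho^{2\beta_x}=m_i/N_u$ when $r\le\rho$.

It remains to prove (5). We may assume that the input is $t$ and the schedule is analytic. Indeed, input $u(t)$ is the case $\beta\equiv1$ on an interval whose endpoints are comparable to $t_i$, and nothing more about the interval is used below.

**Step 2: large noise, $r>\rho$.** Move $t$ by a complex amount of at most $cr^2$, and each $x_j$ by at most $r$. Then $\alpha_t$ and $\sigma_t^2$ change by $O(cr^2)$. For small $c$ and $v\in\mathcal X$, we obtain
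$$\operatorname{Re}\sigma_t^{-2}\asymp|\sigma_t^{-2}|\asymp r^{-2},\qquad\|\operatorname{Im}(x-\alpha_tv)\|\lesssim r.$$
The real part of $\sum_j(x_j-\alpha_tv_j)^2/\sigma_t^2$ is thus bounded below by a constant. So $p_t(x)$ is holomorphic and $O(r^{-d})$ on this polydisc, whatever $P$ is. By Cauchy's estimates, its gradient is $O(r^{-d-1})$ on the polydisc of half the radii.

Apply (a) on $Q\times I_i$ with meshes $r/4$ and $cr^2/4$. There are $\widetilde O(r^{-d})$ nodes, and absolute error $N^{-3}$ gives (5).

**Step 3: small noise, $r\le\rho$.** Now $Q$ is bounded. Put a grid of mesh $\rho$ on it, and let $a_j\in\mathcal X$ be nearest to node $j$. Write
$$\sum_jH_j(x)\,q_{a_j}(v)=\sum_{|\gamma|\le\beta_x}c_\gamma(x)\,v^\gamma .$$
The $c_\gamma$ are bounded circuits of size $\rho^{-d}$. If $H_j(x)\ne0$ and $v\in\mathcal X$, then $\|v-a_j\|\lesssim\rho+\|x-v\|$. By (2), this polynomial is within $C(\rho+\|x-v\|)^{\beta_x}$ of $p(v)$.

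Substitute it for $p(v)$ in the integrals defining $p_t(x)$ and $r\nabla p_t(x)$. Since $p$ is bounded below on $\mathcal X$ and $\|X_t-X_0\|\lesssim\rho(1+\|Z\|)$, the error on $\Omega_t$ is at most
$$C\rho^{\beta_x}\,p_t(x)\,\mathbb E\big[(1+\|Z\|)^{\beta_x+1}\mid X_t=x\big]=\widetilde O(\rho^{\beta_x})\,p_t(x),$$
by (4).

It now suffices to compute, within $N^{-3}$, the finitely many functions
$$\int_{\Psi([0,1]^d)}v^\gamma\phi_t(x|v)\,dv\quad\text{and}\quad\int_{\Psi([0,1]^d)}v^\gamma\,r\nabla_x\phi_t(x|v)\,dv,$$
with $\Psi$ as in (R1). Put $z_0=\Psi^{-1}(x/\alpha_t)$ and substitute $v=\Psi(z_0+rz)$. Then
$$\zeta:=\frac{\alpha_tv-x}{\sigma_t}=\frac{\alpha_tr}{\sigma_t}\int_0^1\Psi'(z_0+srz)\,z\,ds .$$
The first integral becomes an integral over a box,
$$\int_{-z_0/r}^{(\mathbf 1-z_0)/r}\Psi(z_0+rz)^\gamma\,|\det\Psi'(z_0+rz)|\,\Big(\frac{r^2}{2\pi\sigma_t^2}\Big)^{d/2}e^{-\|\zeta\|^2/2}\,dz. \tag{6}$$
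The second has the extra factor $r\zeta/\sigma_t$.

Since $\Psi$ is bi-Lipschitz on bounded sets, $\|\zeta\|\asymp\|z\|$ on the box. Clipping the $2d$ limits of integration to $[-\lambda,\lambda]$ therefore costs $O(e^{-c\lambda^2})$.

As functions of $t/r^2$, both $\alpha_t^{\pm1}$ and $r/\sigma_t$ have bounded derivatives of each order. This follows from the complex bounds in Step 2, which hold for every $r$. For $\|z\|_\infty\le\lambda$, the integrands thus have $\widetilde O(1)$ derivatives of each order in $(x,t/r^2,z)$. So (b) applies to both integrals, regarded as functions of $x$, $t/r^2$ and $2d$ free limits in $[-\lambda,\lambda]$.

Case (b) also applies to $z_0$. The actual limits come from $z_0$ by an affine map with slope $1/r\le N$, followed by clipping. Composing these circuits, with $A$ large, proves (5). $\square$

### A.2 Proof of Lemma 3.2

We use the standard Bernstein-type argument; compare Yakovlev and Puchkin (2025) and Stéphanovitch et al. (2025).

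Consider $n$ i.i.d. observations and a class of possibly label-dependent scores, bounded by $S_i$ on $I_i$. Let $\ell(g)$ be a combination of the block losses with weights in $[0,1]$, and let $\mathcal L(g)$ be the same combination of score errors. Then $\ell(g)$ is a squared Hilbert norm bounded by some $B=\widetilde O(1)$.

Fix $g^\circ$ and put $\xi_g=\ell(g)-\ell(g^\circ)$. The denoising identity and factoring the difference of squares give
$$|\xi_g|\le B,\qquad\mathbb E\xi_g=\mathcal L(g)-\mathcal L(g^\circ),\qquad\mathbb E\xi_g^2\le8B\{\mathcal L(g)+\mathcal L(g^\circ)\}.$$
Take $\kappa=1/(16B)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{-\kappa\xi_g}\le\exp\big(-\kappa\{\mathcal L(g)-3\mathcal L(g^\circ)\}/2\big).$$

Let $\mathcal G$ be a finite subset of the class whose losses form a uniform $1/N$-net, and let $\bar\xi_g$ denote the sample mean. By Jensen's inequality, bounding a maximum of exponentials by their sum,
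$$\mathbb E\max_{g\in\mathcal G}\big[\{\mathcal L(g)-3\mathcal L(g^\circ)\}/2-\bar\xi_g\big]\le\frac{\log|\mathcal G|}{n\kappa}.$$
Hence any estimator $\hat g$ with $\bar\xi_{\hat g}\le0$ satisfies
$$\mathbb E\,\mathcal L(\hat g)\le3\mathcal L(g^\circ)+\frac{32B\log|\mathcal G|}{n}+\frac3N .$$

On block $i$ there are $\exp(\widetilde O(m_i))$ sparsity patterns. Induction over the layers shows that the output is $e^{\widetilde O(1)}(1+\|x\|)$-Lipschitz in the weights and in $h$. The loss is therefore $e^{\widetilde O(1)}$-Lipschitz in the parameters. Covering the parameter sets gives $\log|\mathcal G|=\widetilde O(m_i)$ when $(\theta_i,b)$ varies, and $\log|\mathcal G|=\widetilde O(1)$ when only $\Phi$ varies.

For the first claim, use block $i$ alone, with $g^\circ=f_i$ from Lemma 3.1 for $P_X$. This network ignores $b$, so it can replace block $i$ of the minimizer without affecting the other blocks. Thus $\bar\xi_{\hat g}\le0$.

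For the second claim, condition on $\mathcal D_u$, use the weights $w_i$, and let $g^\circ$ correspond to the best $\Phi$. $\square$

### A.3 Proof of Lemma 3.3

For a network $f$ bounded by $S_i$, a point $h_*$ and $c>0$, define the coordinatewise gate
$$(f-\chi)_+-(-f-\chi)_+,\qquad\chi=S_i\|h-h_*\|_1/c. \tag{7}$$
It equals $f$ at $h=h_*$, vanishes when $\|h-h_*\|_1\ge c$, and is bounded by $S_i$.

*First test.* At each distinct point $h_{b_0,\Phi_0}(\tilde y)$, gate the networks of Lemma 3.1 for the corresponding law. Take $c$ small enough that the gates have disjoint supports, and add the results. This member of $\Gamma$ has $\mathcal L_{\mathrm m}\to0$ and $\mathcal L_{\mathrm c}\to0$ at $(b_0,\Phi_0)$.

Since $\pi_N$ is bounded away from one, minimality gives $\Delta_{\mathrm m}(\bar\theta,\bar b)\to0$. Assumption 3, applied to the test network, then gives $\Delta_{\mathrm c}(\bar\theta,\bar b)\to0$. Consequently, along any sequence of networks,
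$$\Delta_{\mathrm m}\to0\quad\text{implies}\quad\Delta_{\mathrm c}\to0. \tag{8}$$

*Second test.* Take the networks of Lemma 3.1 for $P_X$, which ignore $h$. By (8) and the triangle inequality,
$$\int_1^2\mathbb E\|\nabla\log p_t(X_t|Y)-\nabla\log p_t(X_t)\|^2dt\le2\Delta_{\mathrm c}+2\Delta_{\mathrm m}\to0.$$
The integrand is a fixed continuous function of $\alpha_t$, and $\alpha_t$ stays in a compact subset of $(0,1)$. The function therefore vanishes at some point of that subset. There the smoothed conditional and marginal densities have the same logarithmic gradient, so they coincide. Dividing their characteristic functions by the Gaussian factor gives $P_{X|Y=y}=P_X$ for every $y$.

*Third test.* Suppose that $0\notin\mathcal W$. By compactness, there is $c>0$ such that every $\Phi\in\mathcal W$ has a column of $\ell^1$ norm at least $c$. Gate the marginal networks at $b_0$ with this $c$. Then $\Delta_{\mathrm m}\to0$. For every $\Phi$, however, the output is zero for some label. Hence
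$$\Delta_{\mathrm c}\ge\min_y\mathbb P(Y=y)\int_1^2\mathbb E\|\nabla\log p_t(X_t)\|^2dt\gtrsim1,$$
which contradicts (8).

Thus $0\in\mathcal W$. Independence gives $\mathcal L_{\mathrm c,i}(\theta,b,0)=\mathcal L_{\mathrm m,i}(\theta,b)$, which proves (3). $\square$

### A.4 Proof of Lemma 3.4

**Step 1: moments.** Run the backward process with $g$, starting from some $P_{t_i}$ or from $\mathcal N(0,I_d)$. Apply its generator to $V=\cosh(Sx_j/2)$.

- For $S/2\le|x_j|\le S$, confinement gives inward drift at least $\beta_tS/2$. The result is at most $\beta_t(S^2/8)\{\cosh(Sx_j/2)-2|\sinh(Sx_j/2)|\}\le0$.
- For $|x_j|\le S/2$, the result is $O(SS_ke^{S^2/4})$ on block $k$.

Initially $\mathbb EV\le e^{CS+S^2/8}$. Stop when $|x_j|\ge S$. Itô's formula shows that this happens with probability at most $\widetilde O(e^{S^2/4})/\cosh(S^2/2)=\widetilde O(e^{-S^2/4})$.

Variation of constants gives the crude bound $\|U_t\|_{L^4}=\widetilde O(e^{\bar\beta T/2})$. For large $C_0$, Hölder's inequality now yields
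$$\|U_t\|_{L^2}\le\sqrt d\,S+\widetilde O(e^{\bar\beta T/2-S^2/16})=\widetilde O(1).$$
Integrating the SDE gives
$$\|U_\tau-U_{t_i}\|_{L^2}=\widetilde O\Big(t_i+\sum_{k\le i}t_kS_k+\sqrt{t_i}\Big)=\widetilde O(r_i). \tag{9}$$

**Step 2: changing one block at a time.** This telescoping is due to Oko et al. (2023). For probability measures $\mu,\mu'$, Cauchy–Schwarz and the inequality $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{KL}(\mu'\|\mu)$ give
$$|\mathbb E_\mu H-\mathbb E_{\mu'}H|\le\big(\|H\|_{L^2(\mu)}+\|H\|_{L^2(\mu')}\big)\sqrt{\mathrm{KL}(\mu'\|\mu)}. \tag{10}$$

Let $\mu$ be the path law started from $P_{t_i}$ and run with $g$, and let $\nu_i$ be its endpoint law. Thus $\nu_0=P_\tau$. Let $\mu'$ be the path law that uses the true score on $I_i$ and $g$ afterwards. Its endpoint law is $\nu_{i-1}$, and $\mathrm{KL}(\mu'\|\mu)\lesssim\mathcal E_i(g;P)$.

Taking indicators in (10) gives $\mathrm{TV}(\nu_i,\nu_{i-1})\lesssim\sqrt{\mathcal E_i(g;P)}$.

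For a 1-Lipschitz $\psi$, take $H=\psi(U_\tau)-\psi(U_{t_i})$. The second term has the same mean under both laws. Bound (9) also holds under $\mu'$, because the true process moves by $O(r_i)$ in $L^2$ across $I_i$. Hence
$$\mathsf W_1(\nu_i,\nu_{i-1})=\widetilde O\big(r_i\sqrt{\mathcal E_i(g;P)}\big).$$

The path laws leading to $\nu_J$ and $\widehat P$ differ only in their initial laws. By convexity, $\mathrm{KL}(P_T\|\mathcal N(0,I_d))\lesssim\alpha_T^2\le1/N$. Applying (10) to indicators and to $\psi(U_\tau)-\psi(0)$ bounds both distances between $\nu_J$ and $\widehat P$ by $\widetilde O(N^{-1/2})$.

**Step 3: early stopping.** The forward coupling gives $\mathsf W_1(P,P_\tau)\lesssim\sqrt\tau=\rho^{\beta_x+1}$.

For total variation, condition on $Z$ and discard the negligible event $\|Z\|>\lambda$. The conditional density of $X_\tau$ is $\alpha_\tau^{-d}p(x')$, where $x'=(x-\sigma_\tau Z)/\alpha_\tau$ is within $\widetilde O(\sqrt\tau)$ of $x$ on bounded sets. By (R1), the set where exactly one of $x,x'$ lies in $\mathcal X$ has volume $\widetilde O(\sqrt\tau)$. Where both lie in $\mathcal X$, (2) gives $|p(x)-p(x')|\lesssim\|x-x'\|^{\beta_x\wedge1}$. Thus
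$$\mathrm{TV}(P,P_\tau)=\widetilde O(\tau^{(\beta_x\wedge1)/2})=\widetilde O(\rho^{\beta_x}).$$

Summing the bounds from Steps 2 and 3, and using $N^{-1/2}\le\rho^{\beta_x}$, proves the lemma. $\square$
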